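# A Short Proof of the Classification of Differentiable Logics using Unique Division

Claude

*Autonomous unpublished manuscript*

## Abstract

Affeldt, Bruni, Komendantskaya, Ślusarz and Stark classified seven logics used in neural network training by their algebraic, analytic and proof-theoretic properties. Their proofs treat one logic at a time, and the analytic part rests on L'Hôpital's rule. We give short, self-contained proofs of the classification, with one entry corrected.

Algebraically, we observe that for the minimum, the sum on $(-\infty,0]$ and the product on $[0,1]$, the equation $x*z=y$ has exactly one solution when $y<x$. A single lemma then shows that Gödel, Łukasiewicz, Yager and product logic, DL2 and $\mathrm{STL}_\infty$ are residuated lattices. Analytically, the STL conjunction agrees to first order with the arithmetic mean at every non-zero diagonal point, which gives shadow-lifting. Proof-theoretically, one induction establishes the soundness of all five hypersequent calculi, and of a calculus for Yager logic.

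The correction concerns Yager logic with parameter $r\neq1$. Its monoidal De Morgan laws hold for the negation $1-x$, but fail for the residual negation printed in the source.

## Differences with the source paper

We re-prove the table of properties in [1, Table 6]. This comprises Theorem 6.1 of [1] on residuated lattices, the convergence and shadow-lifting results of its Sect. 7, and its soundness Theorems 8.1–8.3. Two entries change.

- The claim that Yager logic has a monoidal dual is false for $r\ne1$ with the connectives printed in [1, Table 5] (Counterexample 6.1). We prove it for every $r>0$ after replacing either the negation or the dual connective.
- The existence of a sound calculus for Yager logic is listed as unknown in [1]. The Łukasiewicz calculus is one (Theorem 8.1).

Our proofs are not machine-checked, and the correction refers to the text of [1], not to its Rocq development. We do not revisit its weak completeness results.

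## 1 Introduction

To train a neural network towards a logical specification, one turns the specification into a loss function. A *differentiable logic* does this by reading each connective as an operation on numbers. Some of these logics are fuzzy logics [11], while DL2 [7] and the STL robustness metric [16] were designed for learning. Affeldt et al. [1] put them in a common language and determined which laws each satisfies.

The formulas defining these logics look unrelated, and verifying their laws directly takes many case distinctions. Most of this work can be avoided.

**Example 1.1.** For $y<x$, the value of $x\Rightarrow y$ is $y$ in Gödel logic, $y/x$ in product logic and $y-x$ in DL2. These are the unique solutions of $\min(x,z)=y$, of $xz=y$ and of $x+z=y$. The residuation law follows from this description and monotonicity.

We follow the three axes of [1] and simplify each.

- *Algebraic:* One lemma about unique division gives all six residuated lattices. It uses no suprema, no continuity and no enumeration of orderings.
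- *Analytic:* One formula covers both non-trivial branches of the STL conjunction. Its first-order expansion replaces four one-sided limits, L'Hôpital's rule and Cauchy's mean value theorem. The same formula gives convergence to the minimum, with a rate.
- *Proof-theoretic:* One induction replaces five. The implication rules reduce to the equation of Example 1.1.

The tools are elementary and several are classical, notably additive generators [10] and the evaluation of Łukasiewicz sequents by untruncated sums [12]. No proof below depends on a cited result.

Sections 2 and 3 recall the logics and the axioms, and Sect. 4 summarises the results. Section 5 contains the lemma. Sections 6–8 treat the three axes. Section 9 discusses earlier work and Sect. 10 concludes.

## 2 Preliminaries on differentiable logics

A *valuation* assigns to each atom an arbitrary element of the domain of the logic. This covers the comparison atoms of [1], whose values lie in that domain.

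**Definition 2.1** ([1, Table 5]). Each logic in Table 1 interprets $\wedge$ and $\vee$ as $\min$ and $\max$. The constants $\top$ and $\bot$ are the greatest and least elements of the domain; DL2 has no $\bot$. If $x\le y$, then $x\Rightarrow y=\top$. The Yager parameter is any real $r>0$, and *Łukasiewicz logic* is $\mathrm{Yager}_1$.

| Logic | Domain | $x\odot y$ | $x\oplus y$ | $x\Rightarrow y$ for $y<x$ | $\neg x$ |
|---|---|---|---|---|---|
| Gödel | $[0,1]$ | $\min(x,y)$ | $\max(x,y)$ | $y$ | $\mathbf 1_{x=0}$ |
| product | $[0,1]$ | $xy$ | $x+y-xy$ | $y/x$ | $\mathbf 1_{x=0}$ |
| $\mathrm{Yager}_r$ | $[0,1]$ | $\max(1-(\bar x^r+\bar y^r)^{1/r},0)$ | $\min((x^r+y^r)^{1/r},1)$ | $1-(\bar y^r-\bar x^r)^{1/r}$ | $1-(1-\bar x^r)^{1/r}$ |
| DL2 | $(-\infty,0]$ | $x+y$ | $-xy$ | $y-x$ | none |
| $\mathrm{STL}_\infty$ | $[-\infty,\infty]$ | $\min(x,y)$ | $\max(x,y)$ | $y$ | $-x$ |

*Table 1. Semantics of the connectives, where $\bar x=1-x$. The logics on $[0,1]$ are the fuzzy logics.*

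**Definition 2.2** ($\mathrm{STL}_\nu$ [16]). Let $\nu>0$. For $x\in\mathbb R^n$ put $m=\min_i x_i$ and, if $m\neq 0$, $\tilde x_i=(x_i-m)/m$. The $n$-ary conjunction is

$$
A_\nu(x)=\frac{\sum_i m\,e^{\tilde x_i}e^{\nu\tilde x_i}}{\sum_i e^{\nu\tilde x_i}}\quad(m<0),\qquad
A_\nu(x)=\frac{\sum_i x_i\,e^{-\nu\tilde x_i}}{\sum_i e^{-\nu\tilde x_i}}\quad(m>0),
$$

and $A_\nu(x)=0$ if $m=0$. Negation is change of sign, and disjunction is $-A_\nu(-x)$. There are no other connectives.

## 3 Mathematical background on residuated lattices

We keep the labels of [1]. A *distributive residuated lattice* has a commutative operation $\odot$ and satisfies:

- **R1–R6:** $\wedge$ and $\vee$ are commutative, associative and mutually absorptive.
- **R7:** $x\wedge(y\vee z)\le(x\wedge y)\vee(x\wedge z)$.
- **R8, R9:** $\odot$ is associative and has a unit.
- **R10:** $x\odot y\le z$ if and only if $y\le x\Rightarrow z$.

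The axioms for negation are:

- **N1:** $\neg x=x\Rightarrow\bot$.
- **N2:** $\neg\neg x=x$.
- **N3, N4:** $\neg(x\wedge y)=\neg x\vee\neg y$ and $\neg(x\vee y)=\neg x\wedge\neg y$.

Negation is *involutive* if N2–N4 hold. A logic has a *monoidal dual* if it satisfies:

- **M1:** $\oplus$ is associative.
- **M2, M3:** $\neg(x\odot y)=\neg x\oplus\neg y$ and $\neg(x\oplus y)=\neg x\odot\neg y$.

## 4 Overview of the main results

**Definition 4.1.** The *conjunction* of $n\ge2$ values is $A_\nu(x_1,\dots,x_n)$ in $\mathrm{STL}_\nu$ and $x_1\odot\dots\odot x_n$ in the other logics. It is *idempotent* if it maps each $(p,\dots,p)$ to $p$. It is *shadow-lifting* [16] if, for every real $p\neq0$ in the domain, its partial derivatives at $(p,\dots,p)$ exist and are positive.

| Logic | R1–10 | N1 | N2–4 | M1–3 | Idempotent | Shadow-lifting | Sound calculus |
|---|---|---|---|---|---|---|---|
| Gödel | yes | yes | no | yes | yes | no | yes |
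| Łukasiewicz | yes | yes | yes | yes | no | no | yes |
| $\mathrm{Yager}_r$, $r\ne1$ | yes | yes | yes | **after repair** | no | no | **yes** |
| product | yes | yes | no | yes | no | yes | yes |
| DL2 | yes | – | – | – | no | yes | yes |
| $\mathrm{STL}_\nu$ | no | – | yes | – | yes | yes | not treated |
| $\mathrm{STL}_\infty$ | yes | no | yes | yes | yes | no | yes |

*Table 2. The classification. Bold entries differ from [1]. A dash marks a missing connective, recorded as "no" in [1]. The entry "not treated" is left open in [1] too.*

## 5 A generic construction and its instantiations

### 5.1 Chains with unique division

**Definition 5.1.** A *division chain* is a totally ordered set $K$ with a commutative, associative and monotone operation $*$ such that:

- the operation has a unit $\top$, which is the greatest element;
- whenever $y<x$, the equation $x*z=y$ has exactly one solution $z\in K$.

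We define $x\Rightarrow y$ to be this solution if $y<x$, and $\top$ otherwise.

Note that $x*y\le x*\top=x$. We need only the three examples of Example 1.1: $\min$ on any chain with a greatest element, $+$ on $(-\infty,0]$, and multiplication on $[0,1]$.

We may *cut off* the chain at an element $b$, by setting $D=[b,\top]$ and $\tau(u)=\max(u,b)$. If there is no cut-off, $D=K$ and $\tau$ is the identity.

**Lemma 5.1.** *For a division chain, with or without a cut-off, $D$ is a distributive residuated lattice under $\min$, $\max$, $\Rightarrow$ and $x\odot y=\tau(x*y)$. Moreover,*

$$x_1\odot\dots\odot x_n=\tau(x_1*\dots*x_n).\tag{1}$$

*Proof.* A chain is a lattice, which gives R1–R6. Since $y\vee z$ is $y$ or $z$, the left side of R7 is one of the two terms on its right.

We have $\tau(\tau(u)*v)=\tau(u*v)$ for all $u,v\in K$. Indeed, either $\tau(u)=u$, or $u<b$ and both sides equal $b$. So (1) holds for every bracketing. Commutativity, R8 and R9 are therefore inherited from $*$.

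For R10, let $x,y,z\in D$. As $z\in D$, the inequality $x\odot y\le z$ is equivalent to $x*y\le z$. If $x\le z$, both sides of R10 are true. Otherwise put $d=x\Rightarrow z$. Then $z=x*d\le d$, so $d\in D$. If $y\le d$, then $x*y\le z$. If $y>d$, then $x*y\ge z$, and uniqueness of $d$ excludes equality. ∎

### 5.2 The six logics as instances

By Table 1, four of the logics are instances without a cut-off. Gödel logic and $\mathrm{STL}_\infty$ use $\min$, product logic uses multiplication, and DL2 uses addition.

For $\mathrm{Yager}_r$, including Łukasiewicz logic, take the increasing bijection

$$g:[0,1]\to[-1,0],\qquad g(x)=-(1-x)^r .$$

Substituting in Table 1 gives

$$
\begin{aligned}
g(x\odot y)&=\max\bigl(g(x)+g(y),-1\bigr),\\
g(x\Rightarrow y)&=g(y)-g(x)\qquad(y<x),\\
g(\neg x)&=-1-g(x).
\end{aligned}\tag{2}
$$

In the coordinate $g$, this logic is thus the additive chain cut off at $-1$.

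## 6 Algebraic properties of differentiable logics

### 6.1 Differentiable logics as residuated lattices

**Theorem 6.1.** *Let $r>0$.*

1. *Gödel, Łukasiewicz, $\mathrm{Yager}_r$ and product logic, DL2 and $\mathrm{STL}_\infty$ are distributive residuated lattices.*
2. *Negation is involutive in Łukasiewicz logic, $\mathrm{Yager}_r$, $\mathrm{STL}_\infty$ and $\mathrm{STL}_\nu$. The four fuzzy logics satisfy N1.*
3. *Gödel, Łukasiewicz and product logic and $\mathrm{STL}_\infty$ have a monoidal dual. So does $\mathrm{Yager}_r$ if either $\neg x$ is replaced by $1-x$, or $\oplus$ is replaced by $x\oplus'y=\neg(\neg x\odot\neg y)$.*
4. *The operation $\odot$ is idempotent in Gödel logic and $\mathrm{STL}_\infty$.*

*Proof.* **1.** Apply Lemma 5.1 to the instances of Sect. 5.2.

**2.** In the first three logics negation is a reflection, $u\mapsto-1-u$ by (2), or $u\mapsto-u$. A reflection is an involution that exchanges $\min$ and $\max$. In $\mathrm{STL}_\nu$, N2–N4 are immediate from Definition 2.2. For N1, put $y=0$ in Table 1.

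**3.** Suppose that $\sigma$ is an involution and $x\oplus y=\sigma(\sigma x\odot\sigma y)$. Then $\sigma$ carries $\odot$ to $\oplus$ and $\oplus$ to $\odot$. This is M2 and M3 with $\sigma$ as negation, and M1 follows from R8.

The operation $\oplus$ of Table 1 has this form, with $\sigma x=1-x$ in the fuzzy logics and $\sigma x=-x$ in $\mathrm{STL}_\infty$. So does $\oplus'$, with $\sigma=\neg$. This leaves only M2 and M3 for Gödel and product logic. There, both sides of M2 are the indicator of "$x=0$ or $y=0$", and both sides of M3 are the indicator of "$x=y=0$".

**4.** We have $\min(x,x)=x$. ∎

### 6.2 Negative results

The replacement in item 3 is necessary.

**Counterexample 6.1.** With the connectives of Table 1, both M2 and M3 fail in $\mathrm{Yager}_r$ for every $r\ne1$.

Since $\neg$ is an involution, each of these laws is equivalent to $\oplus=\oplus'$. Now $x\oplus x=1$ exactly when $x\ge2^{-1/r}$. By (2), $x\oplus'x=1$ exactly when $2(-1-g(x))\le-1$, that is, when $x\ge1-2^{-1/r}$. The two thresholds agree only for $r=1$.

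**Counterexample 6.2.** In Gödel and product logic $\neg\neg\frac12=1$, so N2 fails. In $\mathrm{STL}_\infty$ we have $\neg0=0$ and $0\Rightarrow\bot=-\infty$, so N1 fails. Idempotence fails at $\frac12$ in product logic, at $-\frac12$ in DL2, and at $g^{-1}(-\frac12)$ in $\mathrm{Yager}_r$ for every $r>0$.

## 7 Analytic properties of differentiable logics

### 7.1 Convergence and shadow-lifting for STL

**Theorem 7.1.** *Let $\nu>0$ and $n\geq2$.*

1. *For $x\in\mathbb R^n$ with minimum $m$, we have $0\le A_\nu(x)-m\le n|m|/\nu$. In particular $A_\nu(x)\to m$ as $\nu\to\infty$.*
2. *$A_\nu$ is idempotent, and for each fixed $p\neq0$, as $h\to0$,*
$$A_\nu(p+h_1,\dots,p+h_n)=p+\frac1n\sum_i h_i+O(\|h\|^2).$$
*Hence all partial derivatives at $(p,\dots,p)$ equal $1/n$, and $A_\nu$ is shadow-lifting.*

*Proof.* If $m=0$, then $A_\nu(x)=m$ by definition. For $m\ne0$ put

$$t_i=\frac{x_i-m}{|m|}\ge0,\qquad w_i=\frac{e^{-\nu t_i}}{\sum_j e^{-\nu t_j}} .$$

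Both branches of Definition 2.2 then read

$$A_\nu(x)=m+|m|\sum_i w_i\,\psi(t_i),\tag{3}$$

where $\psi(t)=t$ if $m>0$, and $\psi(t)=1-e^{-t}$ if $m<0$. In either case $0\le\psi(t)\le t$ for $t\geq 0$, and $\psi(t)=t+O(t^2)$.

**1.** Some $t_j$ is zero, so $w_i\le e^{-\nu t_i}$. Each summand in (3) therefore lies between $0$ and $t_ie^{-\nu t_i}\le1/\nu$.

**2.** On the diagonal all $t_i$ vanish, which gives idempotence. Let $x_i=p+h_i$. Since $m\to p\ne0$, we have $t_i=O(\|h\|)$. Hence $w_i=1/n+O(\|h\|)$ and $|m|\psi(t_i)=x_i-m+O(\|h\|^2)$, where $x_i-m=O(\|h\|)$. By (3),

$$A_\nu(x)=m+\frac1n\sum_i(x_i-m)+O(\|h\|^2)=\frac1n\sum_i x_i+O(\|h\|^2).\qquad∎$$

The non-differentiable term $m$ cancels in the last line. For this reason the proof never needs to know which argument is least.

**Counterexample 7.1.** The binary $A_\nu$ is not associative, so $\mathrm{STL}_\nu$ is not a lattice. Indeed, $f(x)=A_\nu(x,1)$ has $f(1)=1$ and $f'(1)=\frac12$. Associativity would give $f\circ f=f$, and differentiating at $1$ would give $\frac14=\frac12$.

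### 7.2 Shadow-lifting for the other logics

**Theorem 7.2.** *DL2 and product logic are shadow-lifting. Gödel and Łukasiewicz logic, $\mathrm{Yager}_r$ and $\mathrm{STL}_\infty$ are not.*

*Proof.* At $(p,\dots,p)$, the partial derivatives of the sum are $1$, and those of the product are $p^{n-1}>0$. The minimum does not change when one argument is raised from a diagonal point. In $\mathrm{Yager}_r$, for any $r>0$, take $p=g^{-1}(-\frac34)\in(0,1)$. Near $(p,\dots,p)$ we have $\sum_i g(x_i)<-1$, so the conjunction is constant by (1). ∎

## 8 Proof-theoretic properties of differentiable logics

### 8.1 Hypersequent calculi

A *sequent* $Q\vdash P$ is a pair of finite lists of formulas. A *hypersequent* is a finite list of sequents, its *components*, separated by $\mid$.

All five calculi of [1, Sect. 8] allow external weakening, external contraction, and permutation of components or of the formulas on either side of a sequent. Table 3 lists their other rules. Each rule carries an arbitrary side hypersequent, the same in its premises and conclusion, which we omit.

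We write G for both Gödel logic and $\mathrm{STL}_\infty$, whose rules coincide, Ł for Łukasiewicz logic and Π for product logic. We give $\mathrm{Yager}_r$ the rules of Ł.

| Rule | Premises | Conclusion | Calculi |
|---|---|---|---|
| init | | $\alpha\vdash\alpha$ | all |
| EMP | | $\vdash$ | Ł, Π, DL2 |
| $\top$ | | $Q\vdash\top$ | G, DL2 |
| $\bot$ | | $Q,\bot\vdash P$ | G, Π; Ł if $P$ is one formula |
| W | $Q_1\vdash P$ | $Q_1,Q_2\vdash P$ | all |
| C | $Q_1,Q_2,Q_2\vdash P$ | $Q_1,Q_2\vdash P$ | G |
| COM | $Q_1,Q_3\vdash P_1$ and $Q_2,Q_4\vdash P_2$ | $Q_1,Q_2\vdash P_1\mid Q_3,Q_4\vdash P_2$ | G, DL2 |
| MIX | $Q_1\vdash P_1$ and $Q_2\vdash P_2$ | $Q_1,Q_2\vdash P_1,P_2$ | Ł, Π |
| SPLIT | $Q_1,Q_2\vdash P_1,P_2$ | $Q_1\vdash P_1\mid Q_2\vdash P_2$ | Ł, Π |
| L$\wedge$ | $Q,\alpha\vdash P\mid Q,\beta\vdash P$ | $Q,\alpha\wedge\beta\vdash P$ | G, DL2 |
| R$\wedge$ | $Q\vdash\alpha,P$ and $Q\vdash\beta,P$ | $Q\vdash\alpha\wedge\beta,P$ | DL2; G if $P$ is empty |
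| L$\vee$ | $Q,\alpha\vdash P$ and $Q,\beta\vdash P$ | $Q,\alpha\vee\beta\vdash P$ | G, DL2 |
| R$\vee$ | $Q\vdash\alpha,P\mid Q\vdash\beta,P$ | $Q\vdash\alpha\vee\beta,P$ | DL2; G if $P$ is empty |
| L$\odot$ | $Q,\alpha,\beta\vdash P$ | $Q,\alpha\odot\beta\vdash P$ | Π, DL2 |
| R$\odot$ | $Q\vdash\alpha,\beta,P$ | $Q\vdash\alpha\odot\beta,P$ | Π |
| R$\odot'$ | $Q_1\vdash\alpha,P_1$ and $Q_2\vdash\beta,P_2$ | $Q_1,Q_2\vdash\alpha\odot\beta,P_1,P_2$ | DL2 |
| L$\neg$ | $Q\vdash\alpha$ | $Q,\neg\alpha\vdash P$ | Π |
| L$\Rightarrow_G$ | $Q\vdash\alpha$ and $Q,\beta\vdash P$ | $Q,\alpha\Rightarrow\beta\vdash P$ | G |
| R$\Rightarrow_G$ | $Q,\alpha\vdash\beta$ | $Q\vdash\alpha\Rightarrow\beta$ | G |
| L$\Rightarrow$ | $Q,\beta\vdash\alpha,P$ (see caption) | $Q,\alpha\Rightarrow\beta\vdash P$ | Ł, Π, DL2 |
| R$\Rightarrow$ | $Q\vdash P$ and $Q,\alpha\vdash\beta,P$ | $Q\vdash\alpha\Rightarrow\beta,P$ | Ł, Π, DL2 |

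*Table 3. The rules. L$\Rightarrow$ has the further premise $Q,\neg\alpha\vdash P$ in Π, and $Q\vdash P$ in DL2.*

**Definition 8.1** ([1]). Fix a valuation. In G, a sequent *holds* if the minimum of its left side is at most the maximum of its right side. The empty minimum is $\top$ and the empty maximum is $\bot$. In the other logics, it holds if the $\odot$-product of the left side is at most that of the right side, the empty product being $\top$. A calculus is *sound* if, under every valuation, each derivable hypersequent has a component that holds.

### 8.2 Soundness

**Theorem 8.1.** *The calculi for Gödel, Łukasiewicz and product logic, DL2, $\mathrm{STL}_\infty$ and $\mathrm{Yager}_r$ ($r>0$) are sound.*

*Proof.* Fix a valuation and work in the division chain $K$ of Sect. 5.2. Let $q,q_i,p,p_i$ be the $*$-products of the values in $Q,Q_i,P,P_i$, *without the cut-off*. In G, right sides are still evaluated by their maximum.

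Call $Q\vdash P$ *good* if $q\le p$. A good sequent holds, by (1) and monotonicity of $\tau$. We show by induction that every derivable hypersequent has a good component.

The external rules and permutations preserve this property. For the rules of Table 3 we may assume that no side component is good, since such a component would persist in the conclusion. Let $x,y$ be the values of $\alpha,\beta$, and put $d=x\Rightarrow y$.

**Initial sequents.** The cases init, EMP and $\top$ are immediate. For $\bot$ we have $q*\bot\le\bot\le p$. The last inequality holds because either $\bot$ is least in $K$, or $P$ is a single formula.

**Structural rules.** W follows from $q_1*q_2\le q_1$, C from idempotence of $\min$, and MIX from monotonicity.

For COM, if $q_2\le q_3$ then $q_1*q_2\le q_1*q_3\le p_1$. Otherwise $q_3*q_4\le q_2*q_4\le p_2$.

For SPLIT, $q_1>p_1$ and $q_2>p_2$ would imply $q_1*q_2>p_1*p_2$, since here $*$ is addition of reals or multiplication of non-negative reals.

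**Lattice rules.** L$\wedge$ and R$\vee$ follow from monotonicity. In R$\wedge$ and L$\vee$, the new formula has value $x$ or $y$, so the conclusion is the same inequality as one of the premises.

**Monoidal rules and negation.** In Π and DL2 there is no cut-off, so $\odot=*$. Thus L$\odot$ and R$\odot$ change no values, and R$\odot'$ follows from monotonicity. For L$\neg$, the premise $q\le x$ gives $q\cdot\neg x\le x\cdot\neg x=0\le p$.

**Implication in G.** The right rule is R10. In the left rule, if $y<x$ then $d=y$, and the conclusion is the same inequality as the second premise. If $x\le y$, then $q\le x\le y$, so $q*d=q=q*y\le p$.

**Implication in the other logics.** Here $x$ can be cancelled from both sides of an inequality, except when $x=0$ in Π.

Suppose that $y<x$. Then $y=x*d$ and $x$ can be cancelled. The premises $q*y\le x*p$ and $q*x\le y*p$ become the respective conclusions $q*d\le p$ and $q\le d*p$.

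Suppose that $x\le y$. Then $d=\top$ and both conclusions read $q\le p$. For R$\Rightarrow$ this is a premise. For L$\Rightarrow$, cancel $x$ in $q*x\le q*y\le x*p$. In the exceptional case $\neg x=1$, so the further premise of Π reads $q\le p$. ∎

Derivable rules add no derivable hypersequents. The theorem therefore also covers the extensions by derivable rules in [1, Sect. 8.2].

**Example 8.1.** Omitting the cut-off is essential to the induction. In Łukasiewicz logic, $\alpha,\alpha\Rightarrow\bot\vdash\bot,\bot$ always holds in the sense of Definition 8.1. SPLIT turns it into $\alpha\vdash\bot\mid\alpha\Rightarrow\bot\vdash\bot$, which fails when $\alpha$ has value $\frac12$.

## 9 Related work

The classification, the residuated presentations of DL2 and $\mathrm{STL}_\infty$, and their calculi are due to Affeldt et al. [1], extending [2]. They also note that Yager logic is isomorphic to Łukasiewicz logic, and our Yager calculus is a consequence of that fact. Their concluding computation against prelinearity uses the implication $(1-x)\oplus y$. It does not apply to Table 1, where one of $x\Rightarrow y$ and $y\Rightarrow x$ is always $\top$.

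The algebra of the fuzzy logics is classical. The textbook argument obtains a residuum as a supremum, using continuity, and then computes its closed form [9, 10]. Lemma 5.1 gets the residuum and its formula together from one equation, which is then reused for soundness. Its ingredients are not new. Division chains are special totally ordered hoops [3], in the tradition of Clifford's naturally ordered semigroups [6]. The cut-off is a Rees quotient [15], and $-g$ is the usual additive generator of the Yager t-norm [10].

Varnai and Dimarogonas [16] designed $A_\nu$ as a weighted average and observed its convergence to the minimum. They showed that smoothness, symmetry and idempotence force the derivative $1/n$. For $A_\nu$ itself they computed one of the four one-sided limits and left the others to analogy. The formalisations [1, 2] complete this route with L'Hôpital's rule. Theorem 7.1 treats both signs of $p$ and all directions at once.

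The fuzzy calculi go back to Avron [4] and to Metcalfe, Olivetti and Gabbay [12, 13, 14]. Our good sequents for Łukasiewicz logic are their interpretation in [12], and the individual rule checks are of the standard kind. Section 8 arranges these checks so that the calculi share them.

More recent work introduces Quantitative Linear Logic [5, 8], a new logic that combines algebraic and analytic properties. It is not part of the classification considered here.

## 10 Conclusions and future work

With the Yager entry corrected, the classification of [1] follows from one lemma on unique division, the identity (3) and one induction on derivations. Of the two repairs in Theorem 6.1, replacing $\oplus$ by $\oplus'$ leaves every other entry of Table 2 unchanged.

It would be useful to mechanise Lemma 5.1 and measure how far it shortens the existing formal development. We leave open the question, raised in [1], of a sequent calculus for $\mathrm{STL}_\nu$ with finite $\nu$.
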